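# The Value of Memory in Finite-Horizon POMDPs with Nonnegative Rewards: A Dichotomy for Deterministic Hidden Dynamics

Claude

*Autonomous unpublished manuscript*

When rewards are nonnegative, a partially-observable Markov decision process (POMDP) has a history-dependent policy of positive value exactly when it has a time-dependent one. We ask how far this equivalence extends from the sign of the value to its size.

We consider POMDPs with nonnegative rewards and a known initial state, in which each observation hides one of $k$ values. The hidden value evolves by multiples of matrices from a fixed finite set $\Gamma$ that contains the identity. The numbers of observations and actions, and the precision of the probabilities, are unrestricted.

For sets $\Gamma$ that update the hidden value deterministically, we prove a dichotomy with a decidable criterion. The worst-case ratio between the two optimal values is either polynomially bounded in the horizon $H$, or is $2^{\Theta(H)}$. In the first case, the time-dependent optimum can be approximated efficiently within a factor polynomial in $H$. In the second, there is a $c>1$ such that approximating it within $c^H$ is NP-hard for every sufficiently large fixed $H$. For doubly stochastic matrices and fixed $k$, the ratio is $O(H^{k-1})$. This order is optimal in the worst case, both as a ratio and, unless P = NP, as an approximation factor.

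Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; G.3 [**Probability and Statistics**]: *Markov processes*

Additional Key Words and Phrases: Memoryless policies, hardness of approximation, finite monoids

## 1. INTRODUCTION

A technician who takes over a machine in the middle of a shift can read its dials and the clock on the wall. If nobody kept a log, she cannot tell how often a valve was turned or how full an internal buffer is. Some missing records cost her little, while others make the job hopeless. This paper separates the two kinds.

In the terminology of Mundhenk, Goldsmith, Lusena, and Allender [2000], the technician follows a *time-dependent* policy, and a colleague with the log follows a *history-dependent* one. Those authors show that, with nonnegative rewards, the existence of a policy of positive value is NL-complete for both types (their Corollary 4.19). Both questions have the same answer, because one rewarding trajectory suffices and can be followed without memory.

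One would like to improve this to a statement that the two optimal values are comparable. We determine when that is possible, for all deterministic hidden dynamics of a fixed finite kind.

*Hidden dynamics.* A state consists of an observation and a hidden value in $\{1,\dots,k\}$. For each action and each pair of observations, the transition probabilities form a $k\times k$ block. We fix a finite set $\Gamma$ of matrices, containing the identity, and require every block to be a multiple of one of them. The observable part of the system is arbitrary.

*Policy types.* The set $\Gamma$ is *deterministic* if its matrices have at most one nonzero entry per row. The system is still stochastic, and the hidden value may influence both observations and rewards. However, the hidden value can be computed from the known initial state and the history. Whatever a time-dependent policy loses is therefore due to forgetting.

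*Results overview.* Let the *gap* of $\Gamma$ at horizon $H$ be the worst-case ratio of the history-dependent optimum to the time-dependent optimum, under nonnegative rewards. Section 2.3 gives two conditions on a deterministic set $\Gamma$, one on the maps it generates and one on its weights. We call $\Gamma$ *tame* if both hold.

Our main result (Theorem 5.4) says that tame sets have polynomial gap, that all other deterministic sets have exponential gap, and that approximability divides along the same line. For example, an up-down counter modulo 3 is tame, and a three-valued counter that saturates at its ends is not.

Theorem 6.3 treats *balanced* sets, whose matrices are multiples of doubly stochastic matrices and need not be deterministic. There we find the exact worst-case exponent.

| Hidden dynamics | Gap | Approximating the time-dependent optimum |
|---|---|---|
| deterministic, tame | at most $(H+1)^d$ | polynomial time within $(H+1)^d$ |
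| deterministic, not tame | $2^{\Theta(H)}$ | NP-hard within $c^H$ |
| balanced | $O(H^{k-1})$ | polynomial time within $O(H^{k-1})$ |
| balanced, with all adjacent transpositions, $k\ge2$ | $\Theta(H^{k-1})$ | NP-hard within $\varepsilon H^{k-1}$ |

Table 1. Results for nonnegative rewards. All constants depend only on $\Gamma$.

The upper bounds do not depend on the numbers of observations and actions. The hardness results hold for each sufficiently large fixed $H$, with those numbers growing. All bounds are in terms of the horizon rather than the input length. In particular, one of our two exponential constructions uses probabilities with $2^{\Theta(H)}$ bits.

Section 2 contains the definitions and Section 3 reviews earlier work. Section 4 proves the polynomial upper bound. Section 5 gives the exponential lower bounds and the hardness reduction. Section 6 covers balanced sets and some small examples.

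## 2. DEFINITIONS AND PRELIMINARIES

### 2.1 POMDPs over a Set of Matrices

Let $Q=\{1,\dots,k\}$. Throughout, $\Gamma$ is a finite set of nonnegative integer $Q\times Q$ matrices that contains the identity. We also treat $\Gamma$ as an alphabet, writing $T_a$ for the matrix of a letter $a$ and $T_x$ for the product along a word $x$.

A *$\Gamma$-POMDP* $M$ has state set $\mathcal O\times Q$, a known initial state, a finite set of actions, and nonnegative integer rewards $r((v,q),\alpha)$. The observation in state $(v,q)$ is $v$. For all observations $v,v'$ and every action $\alpha$, there are $w\ge0$ and $a\in\Gamma$ such that the transition probabilities satisfy
$$t((v,q),\alpha,(v',q'))=w\,T_a(q,q')\qquad\text{for all }q,q'\in Q .$$
Any remaining probability leads to an extra absorbing state with its own observation and no reward. Probabilities are binary fractions, and $M$ is given by tables.

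### 2.2 Policies and Values

A time-dependent policy maps the current observation and time to an action. A history-dependent policy maps the sequence of observations so far to an action. Let $\mathrm{td}(M,H)$ and $\mathrm{hd}(M,H)$ be the largest expected total rewards that they obtain in $H$ steps.

Let $\mathrm{fo}(M,H)$ be the optimum when the state is fully observable. Dynamic programming computes it in time polynomial in $|M|$ and $H$. We always have $\mathrm{td}\le\mathrm{hd}\le\mathrm{fo}$, and $\mathrm{hd}=\mathrm{fo}$ when $\Gamma$ is deterministic. Define
$$\mathrm{gap}_\Gamma(H)=\sup_M\frac{\mathrm{hd}(M,H)}{\mathrm{td}(M,H)},$$
where $M$ ranges over the $\Gamma$-POMDPs with $\mathrm{hd}(M,H)>0$. To *approximate* $\mathrm{td}$ *within* $\rho$ is to output a number between $\mathrm{td}$ and $\rho\cdot\mathrm{td}$.

### 2.3 Tameness

Let $\Gamma$ be deterministic. Each word $x$ induces a partial map $q\mapsto qx$ on $Q$, where $qx$ is the column of the nonzero entry in row $q$ of $T_x$. These maps form a finite monoid $S$. We write $x\equiv y$ if $x$ and $y$ induce the same map, and $Qx$ for the image of $x$. A *component* is a strongly connected component of the graph with arcs $q\to qa$.

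The set $\Gamma$ is *tame* if the following two conditions hold.

**(T1)** For all words $x,y$, if $xyx\equiv x$ then $Qxx=Qx$.

**(T2)** For each component $C$, the $C\times C$ submatrices of the $T_a$ have a common strictly positive right eigenvector. The eigenvalue may depend on $a$ and may be 0.

Condition (T1) is a finite check on $S$, and (T2) is a first-order statement about the reals. Hence tameness is decidable.

### 2.4 Layered Processes

It is convenient to unroll time and to drop the normalization of probabilities. A *system* is a finite nonempty set $X$ of hidden values, with a nonnegative $X\times X$ matrix $T_a$ for each letter of a finite alphabet.

A *process of depth $n$* has finite layers of nodes $N_0,\dots,N_n$. Each node of $N_t$, for $t<n$, has finitely many actions, and at least one. An action is a finite, possibly empty, set of edges into $N_{t+1}$. Each edge $e$ has a real weight $w(e)\ge0$ and a letter $\ell(e)$. The weight of a path is the product of its edge weights.

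A *payoff on layer $t$* is a nonnegative function on $N_t\times X$. Given a payoff $R$ on the next layer, an action $\alpha$ is worth
$$\sum_{e\in\alpha}w(e)\sum_{q'}T_{\ell(e)}(q,q')\,R(\mathrm{head}(e),q')$$
at hidden value $q$. Starting from a payoff $R$ on layer $t$ and working backwards with the best action at each pair $(v,q)$ gives a payoff $V_{s,t}R$ on layer $s$. A *memoryless policy* $\sigma$ fixes one action per node. Using its actions instead gives $W^\sigma_{s,t}R$.

If a final payoff $R$ and a start $(v_0,q_0)$ are specified, the *ratio* of the process is
$$V_{0,n}R(v_0,q_0)\Big/\max_\sigma W^\sigma_{0,n}R(v_0,q_0).$$

**Lemma 2.1.** *(a) For every $\Gamma$-POMDP and horizon $H$, there is a process over $\Gamma$ of depth $H$ with $V=\mathrm{fo}$ and $\max_\sigma W^\sigma=\mathrm{td}$ at its start.*

*(b) Given a process over $\Gamma$ of depth $n$, with binary-fraction weights and integer payoff, one can construct in polynomial time a $\Gamma$-POMDP and a number $\kappa>0$ such that $\mathrm{fo}=\kappa V$ and $\mathrm{td}=\kappa\max_\sigma W^\sigma$ for every $H\ge2n+1$.*

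*Proof.* (a) Use one copy of $\mathcal O$ per layer and one edge per block, with payoff 0 on the last copy. Add to each action $\alpha$ at $v$ a private path to the last layer, with identity letters and weight 1, that ends in the payoff $r((v,\cdot),\alpha)$.

(b) Subdivide every edge, giving its second half weight 1 and the identity letter. This removes parallel edges. Multiply all weights by one power of $1/2$, small enough that all outgoing probabilities sum to at most 1. Take the nodes as observations, and repeat actions so that all nodes have equally many. At a final node, every action earns the payoff and leads to the absorbing state. Each node can occur at only one time, so time-dependent policies correspond to memoryless ones. □

A payoff $F$ on layer $s$ is *attainable from* a payoff $R$ on layer $t$ if $F\le\mathbf E\,W^\sigma_{s,t}R$ pointwise for some random memoryless policy $\sigma$. One distribution must serve all nodes and all hidden values. Clearly an attainable $F$ is at most $V_{s,t}R$.

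**Lemma 2.2.** *(a) An average of payoffs attainable from $R$ is attainable from $R$.*

*(b) If $F$ is attainable from $G$, and $G$ from $R$, then $F$ is attainable from $R$.*

*(c) The payoff $V_{t,t+1}R/|X|$ is attainable from $R$.*

*Proof.* For (a), mix the distributions. For (b), draw the policies for the two ranges of layers independently. For (c), guess a hidden value uniformly and play the actions that are best for it. □

In particular, $\mathrm{gap}_\Gamma(H)\le k^H$ for every $\Gamma$.

## 3. SKETCH OF EARLIER WORK

Papadimitriou and Tsitsiklis [1987] proved PSPACE-completeness for history-dependent policies in finite-horizon POMDPs. Littman [1994] proved NP-hardness for memoryless policies. Mundhenk et al. [2000] classified the existence problems by policy type, observability, representation, and sign of the rewards.

The closest lower bounds are the nonapproximability results of Burago et al. [1996] for unobservable processes and of Lusena et al. [2001] for general POMDPs. These allow the amount of hidden information to grow with the input. Burago et al. also study a bounded number of states per observation, for policies that use the history. Our lower bounds fix both the number of hidden values and the matrices acting on them, and they are matched by upper bounds. Classifying a problem by its allowed building blocks follows the example of Schaefer [1978].

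Deterministic hidden dynamics arise from non-Markovian rewards [Bacchus et al. 1996] and regular decision processes [Brafman and De Giacomo 2019]. Our deterministic models are posterior-deterministic in the sense of Fijalkow et al. [2026], who approximate infinite-horizon reachability values under unrestricted policies. Cohen and Parmentier [2022] use optimal memoryless policies to approximate POMDP value functions. Multiplicative comparisons between stationary and time-dependent policies in fully-observable MDPs appear in Li et al. [2021] and Zhang et al. [2022]. We know of no earlier classification of the ratio studied here, nor of a polynomial bound for doubly stochastic dynamics.

Two ingredients of our proofs are borrowed. Condition (T1) says that $S$ belongs to the classical variety **DS** of finite monoids. Lemma 4.3 is a known property of that variety [Almeida 1994, Section 8.1], and we include a proof for completeness. The reduction in Section 5.2 uses the standard method of long codes and partition systems [Bellare et al. 1998; Feige 1998].

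## 4. POLYNOMIAL GAPS

In this section, a payoff is *nearly attainable* if it becomes attainable after division by a polynomial in the depth $n$. The polynomial may depend on the system, but not on the process or its payoff. By Lemma 2.2, this property survives sums of polynomially many terms and compositions of a bounded number of steps. A system is *mild* if $V_{0,n}R$ is always nearly attainable from $R$. We will show that tame sets are mild.

An *automaton* is a system in which each letter acts as a total map, with matrix entries 0 and 1. A *strategy* chooses each action as a function of the path so far. In an automaton or a deterministic system, the path determines the hidden value, so $V$ is the best value of a strategy.

### 4.1 Permutation Extensions

An automaton $Y$ is a *permutation extension* of an automaton $\Lambda$ if it is partitioned into fibres $Y_\lambda$, $\lambda\in\Lambda$, of a common size $r$, and each letter $a$ maps $Y_\lambda$ bijectively onto $Y_{\lambda a}$.

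Fix such an extension, a process of depth $n$, and a final payoff $R$. A *position* is a pair $\xi=(v,\lambda)$. An edge $e$ leaving $v$ takes $\xi$ to a position $\xi e$, and takes $q\in Y_\lambda$ to a value $qe$. For $v\in N_t$ and $q\in Y_\lambda$, write $V(\xi,q)=V_{t,n}R(v,q)$.

We take care of the hidden values one at a time, at all positions together. A *$(j,c)$-certificate*, where $c\ge1$, consists of

- a $j$-element subset $A(\xi)$ of the fibre at each position, and
- a function $W$ whose restriction to each layer is attainable from $R$,

such that
$$c\,W(\xi,q)\ge\max\{V(\xi,q),\,m(\xi)\}\qquad\text{for all }q\in A(\xi).\tag{1}$$
Here $m(\xi)$ is the maximum of $V(\xi,q)$ over the values $q$ of the fibre outside $A(\xi)$, or 0 if there are none. A $(0,1)$-certificate exists trivially. An $(r,c)$-certificate shows that $V_{0,n}R/c$ is attainable.

Suppose we have a $(j,c)$-certificate with $j<r$. An edge $e$ is a *break* at $\xi$ if it does not map $A(\xi)$ onto $A(\xi e)$. The two sets have equal size, so a break sends some value from outside $A(\xi)$ into $A(\xi e)$. For a break, put
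$$P(\xi,e)=\max\{W(\xi e,qe): q\notin A(\xi),\ qe\in A(\xi e)\},$$
and for other edges put $P(\xi,e)=0$. By (1), every break satisfies
$$cP(\xi,e)\ge m(\xi e)\quad\text{and}\quad cP(\xi,e)\ge V(\xi e,qe)\ \text{ for all }q\notin A(\xi).\tag{2}$$
For the second inequality, use (1) if $qe\in A(\xi e)$, and the first inequality otherwise.

Let $\xi$ be in layer $s$ and let $\tau$ be a strategy. For $s\le t<n$, let $U_t^\tau(\xi)$ be the sum, over the $\tau$-paths from $\xi$ to layer $t+1$, of the path weight times the value of $P$ on the last edge. Let $U_n^\tau(\xi)$ be the sum, over the $\tau$-paths to layer $n$, of the path weight times the value of $m$ at the endpoint. Define $G_t^\tau(\xi)$ in the same way, counting only paths with no break before they reach layer $t$.

**Lemma 4.1.** *(a) For every position $\xi$ in layer $s$, some strategy $\tau$ satisfies $m(\xi)\le c\sum_{t=s}^nG_t^\tau(\xi)$.*

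*(b) Suppose that for each layer $s$ there is a random pair $(\sigma,t)$, with $\sigma$ memoryless and $s\le t\le n$, such that $\mathbf E\,G_t^\sigma(\xi)\ge m(\xi)/D$ for all $\xi$ in that layer. Then there is a $(j+1,\,2\max\{c,rD\})$-certificate.*

*Proof.* (a) Choose $q\notin A(\xi)$ with $V(\xi,q)=m(\xi)$, and let $\tau$ be optimal from there. The hidden value stays outside the sets $A$ until the first break. The value remaining after that break is at most $cP$ by (2). If no break occurs, the final payoff is at most $m$.

(b) Draw $(\sigma,t)$. If $t=n$, follow $\sigma$ throughout. Otherwise follow $\sigma$ up to and including layer $t$, and then follow an independent random policy that attains $W$ on layer $t+1$. Let $W'$ be the resulting expected value on layer $s$.

A path without breaks maps the complement of $A$ bijectively onto the complement of $A$. Hence, on every path counted by $G_t^\sigma(\xi)$, some initial value $q\notin A(\xi)$ collects at least the amount $P$ or $m$ credited to that path. Therefore
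$$\sum_{q\notin A(\xi)}W'(\xi,q)\ge\mathbf E\,G_t^\sigma(\xi)\ge m(\xi)/D .$$
Some $q\notin A(\xi)$ thus has $rD\,W'(\xi,q)\ge m(\xi)\ge V(\xi,q)$. Add it to $A(\xi)$. Do this at all positions simultaneously, and replace $W$ by $(W+W')/2$. Since $m$ can only decrease, (1) holds with the new constant. □

We will use the payoffs
$$\Pi_t(\xi)=\max_\alpha\sum_{e\in\alpha}w(e)P(\xi,e)\quad(t<n),\qquad \Pi_n(\xi)=m(\xi),$$
defined on the positions of layer $t$.

Whether an edge is a break depends on $\lambda$, which a memoryless policy does not see. The next proof shows that the policy need not avoid early breaks, because an early break is almost as profitable as a late one.

**Lemma 4.2.** *A permutation extension of a mild automaton is mild.*

*Proof.* Let $\Lambda$ be mild with a nondecreasing polynomial $p$, and take a $(j,c)$-certificate with $j<r$.

Let $B(\xi)$ be the sum of the $r-j$ smallest values of $V(\xi,\cdot)$. Since $V\ge W$, inequality (1) gives $j$ values in $A(\xi)$ that are at least $m(\xi)/c$. There is one more outside $A(\xi)$, by the definition of $m$. Hence
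$$m(\xi)/c\le B(\xi)\le r\,m(\xi).$$
Edges act bijectively on fibres, so every action $\alpha$ satisfies
$$\sum_{e\in\alpha}w(e)B(\xi e)\le B(\xi)\quad\text{and}\quad\sum_{e\in\alpha}w(e)P(\xi,e)\le\sum_{q\notin A(\xi)}V(\xi,q)\le rc\,B(\xi).$$
Backward induction now gives, for every memoryless $\sigma$ and every $t$,
$$U_t^\sigma(\xi)\le rc\,B(\xi)\le r^2c\,m(\xi).$$

Group the paths in $U_t^\sigma(\xi)$ by their first break. If that break is an edge $e$ leaving a position $\xi'$ before layer $t$, its continuations contribute $U_t^\sigma(\xi'e)$. This is at most $r^2c\,m(\xi'e)$, and hence at most $r^2c^2P(\xi',e)$ by (2). So, for $\xi$ in layer $s$,
$$U_t^\sigma(\xi)\le r^2c^2\sum_{t'=s}^{t}G_{t'}^\sigma(\xi).\tag{3}$$

Fix $s$ and $t$. Apply the mildness of $\Lambda$ to the payoff $\Pi_t$ on layers $s,\dots,t$. If $t<n$, also guess $\lambda$ independently and uniformly, and on layer $t$ play the actions that achieve $\Pi_t$ for that guess. The resulting random memoryless policy $\sigma_t$ satisfies
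$$\mathbf E\,U_t^{\sigma_t}(\xi)\ge\frac{U_t^\tau(\xi)}{|\Lambda|\,p(n)}\ge\frac{G_t^\tau(\xi)}{|\Lambda|\,p(n)}$$
for all $\xi$ in layer $s$ and all strategies $\tau$.

Choose $t$ and $t'$ independently and uniformly from $\{s,\dots,n\}$. By (3) and Lemma 4.1(a), the pair $(\sigma_t,t')$ meets the hypothesis of Lemma 4.1(b) with
$$D=(n+1)^2r^2c^3|\Lambda|\,p(n).$$
Starting from the trivial certificate and repeating this $r$ times gives an $(r,c)$-certificate with $c$ polynomial in $n$. □

### 4.2 Tame Sets

Assume that $\Gamma$ is deterministic and satisfies (T1). For $\Delta\subseteq\Gamma$, let $S_\Delta$ be the submonoid of $S$ generated by $\Delta$. An *$S_\Delta$-automaton* is an automaton over $\Delta$ in which equivalent words act alike.

Let $\Delta$ be nonempty. A word over $\Delta$ is

- *full* if it contains every letter of $\Delta$,
- *long* if it is a concatenation of $|S|$ full words, and
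- *simple* if it is a concatenation of at most $2|S|$ pieces, each a single letter or a word that is not full.

Every word that is not simple has a prefix that is both long and simple. To see this, repeatedly cut off the shortest full prefix, which is a non-full word followed by one letter. If fewer than $|S|$ cuts are possible, the whole word is simple. The same statement holds for suffixes.

**Lemma 4.3.** *If $z$ is long and $y\in\Delta^*$, then $z\in S_\Delta\,y\,S_\Delta$.*

*Proof.* We calculate in $S_\Delta$. Among the $|S|+1$ prefixes of $z$ that consist of whole blocks, two are equal. So $x=xu$ for some prefix $x$ of $z$ and some full word $u$. Let $\iota$ be an idempotent power of $u$. Then $x=x\iota$, and so $z\in S_\Delta\iota S_\Delta$.

It remains to show that $\iota\in S_\Delta yS_\Delta$ for every $y$. This holds for the empty word and for letters, so it suffices to prove closure under products.

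Suppose $\iota=fyf'=gy'g'$. Put $\beta=\iota fy$, $\beta'=y'g'\iota$, and $\gamma=\beta'\beta$. Then $\beta f'=g\beta'=\iota$, and hence $\gamma(f'g)\gamma=\gamma$. By (T1), $\gamma$ permutes its image, so $\gamma=\gamma^{k!+1}\in S_\Delta\gamma^2S_\Delta$. The product $\gamma^2=\beta'\beta\beta'\beta$ contains the factor $yy'$, and $\iota=g\gamma f'$. Thus $\iota\in S_\Delta yy'S_\Delta$. □

For a set $L$ of words, let $V^L_{s,t}R$ be the best value of a strategy when only paths that spell a word of $L$ are counted. This value is subadditive in $L$. If all words of $L$ have length $t-s$, then $V^{LL'}_{s,u}R\le V^L_{s,t}V^{L'}_{t,u}R$.

**Lemma 4.4.** *Every $S_\Delta$-automaton is mild.*

*Proof.* We use induction on $|\Delta|$. If $\Delta$ is empty, there are no edges and the claim is trivial. Otherwise we first prove the following statement.

$(*)$ *In every $S_\Delta$-automaton, $V^{\mathrm{simple}}_{s,t}R$ is nearly attainable from $R$.*

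A simple word follows one of polynomially many patterns. A pattern fixes the boundaries of the pieces and says, for each piece, either that it has length one or which letter it omits. Pieces of length one are handled by Lemma 2.2(c). For a piece that omits $a$, delete the edges labelled $a$ and apply the induction hypothesis. Restoring those edges cannot decrease the value of a policy. Composing the pieces and summing over the patterns proves $(*)$.

Now let $X$ be an $S_\Delta$-automaton, and put $\Lambda=\{Xz:z\text{ is long}\}$. A long word followed by a letter is long, so $\Lambda$ is an $S_\Delta$-automaton. By Lemma 4.3, every member of $\Lambda$ has the least size among all sets $Xy$. This has two consequences for $I\in\Lambda$. Each letter $a$ maps $I$ bijectively onto $Ia$, and $Iz=Xz$ for every long $z$.

We claim that $\Lambda$ is mild. In $\Lambda$, let $F_t=V_{t,n}^{\text{long and simple}}R$. Splitting off a suffix gives
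$$V_{0,n}R\le V_{0,n}^{\mathrm{simple}}R+\sum_tV_{0,t}F_t .$$
The first term and each $F_t$ are nearly attainable by $(*)$. Since $Iz=Xz$, the payoff $F_t$ does not depend on the hidden value $I$. Backward induction therefore attains $V_{0,t}F_t$ from $F_t$ with a single memoryless policy. This proves the claim.

Consider the $S_\Delta$-automaton $\hat X=\{(I,q):q\in I\subseteq X\}$. Its subautomaton $Y=\{(I,q):q\in I\in\Lambda\}$ is a permutation extension of $\Lambda$, so $Y$ is mild by Lemma 4.2.

Lift a payoff $R$ from $X$ to a payoff $\hat R$ on $\hat X$ by ignoring $I$. All values at $(I,q)$ then equal the corresponding values at $q$. Let $F'_t$ equal $V_{t,n}\hat R$ on $Y$ and 0 elsewhere. It is nearly attainable, because $Y$ is mild.

A long word takes $(X,q)$ into $Y$. Splitting off a prefix therefore gives, at the hidden values $(X,q)$,
$$V_{0,n}\hat R\le V_{0,n}^{\mathrm{simple}}\hat R+\sum_tV_{0,t}^{\mathrm{simple}}F'_t .$$
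The right side is nearly attainable by $(*)$. Hence $X$ is mild. □

**Theorem 4.5.** *If $\Gamma$ is deterministic and tame, there is a $d$ such that $\mathrm{fo}(M,H)\le(H+1)^d\,\mathrm{td}(M,H)$ for all $\Gamma$-POMDPs $M$ and all $H\ge1$.*

*Proof.* By Lemma 2.1(a), it suffices to show that the system given by $\Gamma$ is mild.

First restrict all matrices to a component $C$. By (T2), there is a vector $\varphi>0$ with $T_a\varphi=\chi(a)\varphi$ for all $a$. If $\chi(a)=0$, the restricted matrix is zero, and the edges labelled $a$ may be deleted. Every remaining letter maps all of $C$ into $C$, with
$$T_a(q,qa)=\chi(a)\,\varphi(q)/\varphi(qa).$$
Let $\Delta$ be the set of these letters. Move the factors $\chi(a)$ into the edge weights, and divide all payoffs and values by $\varphi$. The restricted system becomes an $S_\Delta$-automaton, so it is mild by Lemma 4.4.

A trajectory changes component at most $k-1$ times. There are polynomially many choices for the components visited and the layers at which the changes occur. The contribution of one choice to $V_{0,n}R$ is bounded by a composition of at most $k$ restricted optimal-value operators and $k-1$ single-layer ones. This is nearly attainable, by the previous paragraph and Lemma 2.2(c). Summing over the choices completes the proof. □

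## 5. EXPONENTIAL GAPS

In this section $\Gamma$ is deterministic. All processes constructed have binary-fraction weights and integer payoffs.

### 5.1 Two Constructions

When (T2) fails, some letter is a better bet at one hidden value than at another. We shuffle the hidden value and offer that bet repeatedly.

**Lemma 5.1.** *If (T2) fails, there are processes over $\Gamma$ of depth $O(n)$ and ratio $2^{\Omega(n)}$.*

*Proof.* Let $C$ be a component that violates (T2). Start in $C$, and let the final payoff be the indicator of $C$. A trajectory that leaves $C$ never returns, so we may restrict all matrices to $C$.

The matrix $N=(\sum_aT_a)^k$ is strictly positive, because $\Gamma$ contains the identity. By Perron's theorem, $N\varphi=\lambda\varphi$ for some $\lambda>0$ and $\varphi>0$. Since (T2) fails, there is a letter $a$ for which
$$g(q)=(T_a\varphi)(q)/\varphi(q)$$
is not constant. Let $g_+>g_-\ge0$ be its extreme values. Let $\delta\in(0,1/2]$ be the least entry of the stochastic matrix with entries $N(q,q')\varphi(q')/(\lambda\varphi(q))$. Choose a binary fraction $\theta$ with
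$$\theta\bigl(g_+-\delta(g_+-g_-)\bigr)\le1<\theta g_+ .$$

The process has one node per layer and consists of $n$ rounds. A round begins with $k$ layers whose only action has one edge of weight 1 for each letter. It ends with a choice between an identity edge of weight 1 and an $a$-edge of weight $\theta$.

Under a memoryless policy, each round applies $N$ or $\theta NT_a$. Both map $\varphi$ to at most $\lambda\varphi$. A strategy that chooses $a$ exactly when $g(q)=g_+$ maps $\varphi$ to at least $\lambda(1+\delta(\theta g_+-1))\varphi$. The final payoff is within a constant factor of $\varphi$, so the ratio is $\Omega\bigl((1+\delta(\theta g_+-1))^n\bigr)$. □

When (T1) fails, a policy without memory must risk one of two mistakes. The first makes the reward unreachable unless the second repairs it. We choose the weights so that every repair is too expensive.

**Lemma 5.2.** *If (T1) fails, there are processes over $\Gamma$ of depth $O(n)$ and ratio at least $2^{n-1}$.*

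*Proof.* Let $xyx\equiv x$ and $|Qxx|<|Qx|$. Then $xy$ induces an idempotent map, and $|Qxy|=|Qx|>|Qxxy|$. Choose $p\in Qxy\setminus Qxxy$. The word $xy$ fixes $p$, so $\omega=T_{xy}(p,p)\ge1$. Start at $p$, and let the final payoff be the indicator of $p$.

Let $L$ be the largest entry of $T_{xy}$, $T_{xxy}$ and $T_y$. Take a power of two $K\ge(2L)^n$, and put $K_i=K^{2^i}$.

There are $n$ rounds. Round $i$ begins with a single action that opens two paths to a common decision node. One spells the empty word and has weight 1. The other spells $x$ and has weight $K_i$. At the decision node, the first action spells $xy$ with weight 1, and the second spells $y$ with weight $1/K_i$. Both lead to the start of the next round. Paths are padded with identity letters. The word and weight of a whole round are as follows.

| | after the empty word | after $x$ |
|---|---|---|
| first action | $xy$, weight $1$ | $xxy$, weight $K_i$ |
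| second action | $y$, weight $1/K_i$ | $xy$, weight $1$ |

A strategy can complete $xy$ on both paths of every round, so $V\ge(2\omega)^n$.

A memoryless policy has $2^n$ paths. One of them uses only the diagonal entries of the table and contributes $\omega^n$. On any other path, consider the last round $i$ that uses an off-diagonal entry.

- If its word is $xxy$, the final hidden value, if defined, lies in $Qxxy$, because $xxy\cdot xy\equiv xxy$. The path contributes 0.
- If its word is $y$, the path has weight at most $K_1\cdots K_{i-1}/K_i=K^{-2}$. It contributes at most $L^nK^{-2}$.

The total is at most $\omega^n+1\le2\omega^n$. □

### 5.2 Hardness of Approximation

A *label cover* instance is a bipartite graph with edge set $E$, a label set $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f=(u,u')$. A labelling satisfies $f$ if $\pi_f$ sends the label of $u$ to the label of $u'$.

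We use the following theorem [Arora et al. 1998; Raz 1998]. *For every $\zeta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where every labelling satisfies at most a fraction $\zeta$ of them.*

The next lemma turns any example with a large ratio into a hardness result. We keep a visible copy of the hidden value, and before each decision we send the copy through a channel. If the label cover instance is satisfiable, the channel can transmit it perfectly. If the instance is far from satisfiable, almost nothing gets through.

**Lemma 5.3.** *Let $k\ge2$ and $\rho\ge1$. Suppose some process over $\Gamma$ of depth $n$, with binary-fraction weights and integer payoff, has ratio greater than $\rho$. Then for every fixed $H\ge8n+1$, it is NP-hard to approximate $\mathrm{td}(M,H)$ within $\rho$ on $\Gamma$-POMDPs.*

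*Proof.* Choose $\eta>0$ so that the ratio exceeds $\rho(1+2k\eta)^n$, and take a label cover instance with $\zeta=\eta^3/k$.

Replace each nonfinal node $v$ by entry nodes $\mathrm{in}(v,h)$ and exit nodes $\mathrm{out}(v,h)$, for $h\in Q$. Join them by the following three steps, in which all edges have weight 1 and the identity letter.

1. The only action at $\mathrm{in}(v,h)$ has an edge to a node $(v,h,u)$ for every left vertex $u$.
2. At $(v,h,u)$, the actions are the labels $\beta\in\Sigma$. Action $\beta$ has an edge to a node $(v,u',z)$ for every $f=(u,u')\in E$ and every $z\in Q^\Sigma$ with $z(\pi_f(\beta))=h$.
3. At $(v,u',z)$, the actions are the values $h'\in Q$. Action $h'$ leads to $\mathrm{out}(v,h')$.

The node $\mathrm{out}(v,h')$ has the original actions of $v$. An original edge to $v'$ with letter $a$ keeps its weight and letter, and now leads to $\mathrm{in}(v',h'a)$, or to $\mathrm{in}(v',1)$ if $h'a$ is undefined. For a final node $v$, the nodes $\mathrm{in}(v,h)$ inherit its payoff. We start at $\mathrm{in}(v_0,q_0)$ with hidden value $q_0$.

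The new process has depth $4n$. Its size is polynomial, since the original process and $\Sigma$ are fixed. Under any memoryless policy, exactly $Z=|E|\,k^{|\Sigma|-1}$ paths lead from a given entry node to the exit nodes.

Suppose that some labelling satisfies all edges. At $(v,h,u)$ play the label of $u$, and at $(v,u',z)$ play the coordinate of $z$ indexed by the label of $u'$. Then $h'=h$ on every path, so the visible copy always equals the hidden value. Playing the optimal action for that value at each exit node gives a memoryless policy of value $Z^nV$.

Suppose instead that no labelling satisfies more than a fraction $\zeta$ of the edges. Fix a memoryless policy and a node $v$. Let $\beta_{h,u}$ and $F_{u'}(z)$ be its choices in steps 2 and 3. Let $J(h,h')$ be the fraction of the $Z$ paths from $\mathrm{in}(v,h)$ that reach $\mathrm{out}(v,h')$. For a uniform edge $(u,u')$ and a uniform $z$, put $\mu_v(h')=\Pr[F_{u'}(z)=h']$. We claim that
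$$J(h,h')\le\mu_v(h')+2\eta\qquad\text{for all }h,h'.\tag{4}$$

Fix $h$ and $h'$, and for $\gamma\in\Sigma$ define
$$b_{u'}(\gamma)=\Pr_z[F_{u'}(z)=h'\mid z(\gamma)=h]-\Pr_z[F_{u'}(z)=h'].$$
This is the inner product of the indicator of $F_{u'}(z)=h'$ with the function $k\,\mathbf 1[z(\gamma)=h]-1$. As $\gamma$ varies, these functions are orthogonal and have squared norm $k-1$. Bessel's inequality gives $\sum_\gamma b_{u'}(\gamma)^2\le k$. So the list $L_{u'}=\{\gamma:b_{u'}(\gamma)>\eta\}$ has at most $k/\eta^2$ members.

Label each $u$ by $\beta_{h,u}$, and each $u'$ by a random member of its list, if it has one. The expected fraction of satisfied edges is at most $\zeta$. Hence at most a fraction $\zeta k/\eta^2=\eta$ of the edges have $\pi_f(\beta_{h,u})\in L_{u'}$. It follows that
$$J(h,h')-\mu_v(h')=\mathbf E_f\,b_{u'}(\pi_f(\beta_{h,u}))\le2\eta,$$
which proves (4).

Now define a random memoryless policy $\sigma$ for the original process. Independently at each $v$, draw $h'$ with probability $(\mu_v(h')+2\eta)/(1+2k\eta)$, and play the action that the fixed policy uses at $\mathrm{out}(v,h')$. By (4) and backward induction, the fixed policy has value at most
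$$(Z(1+2k\eta))^{n-t}\;\mathbf E\,W^\sigma_{t,n}R(v,q)$$
at $(\mathrm{in}(v,h),q)$, for all $v\in N_t$ and all $h,q$. Its value at the start is thus at most $Z^n(1+2k\eta)^n\max_\sigma W^\sigma$, which is less than $Z^nV/\rho$.

By Lemma 2.1(b), an approximation within $\rho$ distinguishes the two cases. □

**Theorem 5.4.** *Let $\Gamma$ be a finite deterministic set of nonnegative integer $k\times k$ matrices containing the identity. Consider $\Gamma$-POMDPs, with nonnegative rewards and a known initial state.*

*(1) If $\Gamma$ is tame, there is a $d$ such that $\mathrm{gap}_\Gamma(H)\le(H+1)^d$ for all $H\ge1$. Moreover, $\mathrm{td}(M,H)$ can be approximated within $(H+1)^d$ in time polynomial in $|M|$ and $H$.*

*(2) If $\Gamma$ is not tame, there is a $c>1$ such that $c^H\le\mathrm{gap}_\Gamma(H)\le k^H$ for all sufficiently large $H$. For each such fixed $H$, approximating $\mathrm{td}(M,H)$ within $c^H$ is NP-hard.*

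*Proof.* Part (1) follows from Theorem 4.5, and the algorithm outputs $\mathrm{fo}(M,H)$.

For part (2), Lemmas 5.1 and 5.2 give a $c>1$ such that, for all large $H$, some process of depth at most $(H-1)/8$ has ratio greater than $c^H$. Lemma 2.1(b) and the equality $\mathrm{hd}=\mathrm{fo}$ give the lower bound on the gap, and Lemma 5.3 gives the hardness. The bound $k^H$ follows from Lemma 2.2. □

## 6. SOME SPECIAL CASES

The exponent obtained in Section 4 is large. For balanced sets, a direct use of Lemma 4.1 gives the best possible one.

**Lemma 6.1.** *If $\Gamma$ is balanced, every $\Gamma$-POMDP satisfies*
$$\mathrm{fo}(M,H)\le(2k)^k(H+1)^{k-1}\,\mathrm{td}(M,H).$$

*Proof.* Pass to a process of depth $n=H$. By Birkhoff's theorem, a doubly stochastic matrix is a convex combination of permutation matrices. We may therefore replace each edge by parallel edges labelled with permutations, without changing $V$ or any $W^\sigma$. The system is now a permutation extension of the one-point automaton, with $r=k$.

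Positions are now just nodes, so breaks are visible. For each $t$, delete the breaks before layer $t$ and run backward induction from $\Pi_t$. This gives one memoryless policy $\sigma_t$ that maximizes $G_t^\tau$ over all strategies, at all nodes simultaneously.

By Lemma 4.1(a), the pair $(\sigma_t,t)$ with $t$ uniform meets the hypothesis of Lemma 4.1(b) with $D=(n+1)c$. For the trivial certificate there are no breaks, so we can take $t=n$ and $D=1$. Thus the first step gives $c=2k$, and each of the other $k-1$ steps multiplies $c$ by $2k(n+1)$. □

Let $\Gamma_k$ consist of the identity and the permutation matrices of the transpositions $(j\ \ j{+}1)$, for $1\le j<k$.

**Lemma 6.2.** *For all $k\ge2$ and $b\ge1$, there is a process over $\Gamma_k$ of depth $(k-1)(b+1)$, with binary-fraction weights and 0–1 payoff, whose ratio is at least $(b/4)^{k-1}$.*

*Proof.* We join $k-1$ stages in series. Stage $j$ has nodes $v_0,\dots,v_b$ in consecutive layers, followed by an exit node, which is the first node of the next stage. Put $\varepsilon_i=2^{i-b-1}$.

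- At $v_i$ with $i<b$, the action *go* has two edges to $v_{i+1}$. One has the letter $(j\ \ j{+}1)$ and weight $\varepsilon_i$. The other has the identity letter and weight $1-\varepsilon_i$.
- At every $v_i$, the action *stop* follows a path of identity letters and weight $2^{-i}$ to the exit.

Start at hidden value 1, and let the payoff be the indicator of $k$. A value that is at most $j$ after stage $j$ never moves again. Hence a path is rewarded exactly when it uses an odd number of transpositions in every stage, and values multiply across the stages.

Suppose a memoryless policy first stops at $v_i$. Its odd paths through the stage have total weight at most
$$2^{-i}\sum_{l<i}\varepsilon_l\le2^{-b-1}.$$
A strategy can instead stop immediately after the first transposition. Since $\sum_{l<b}\varepsilon_l<1/2$, its odd paths have total weight at least
$$\sum_{l<b}\tfrac12\,\varepsilon_l\,2^{-l-1}=b\,2^{-b-3}.$$
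Each stage therefore contributes a factor of at least $b/4$. □

**Theorem 6.3.** *Fix $k\ge2$ and a balanced set $\Gamma$, and consider $\Gamma$-POMDPs with nonnegative rewards. Then $\mathrm{gap}_\Gamma(H)=O(H^{k-1})$, and $\mathrm{td}(M,H)$ can be approximated within $O(H^{k-1})$ in time polynomial in $|M|$ and $H$.*

*If moreover $\Gamma\supseteq\Gamma_k$, then $\mathrm{gap}_\Gamma(H)=\Theta(H^{k-1})$, and there is an $\varepsilon>0$ such that approximation within $\varepsilon H^{k-1}$ is NP-hard for every sufficiently large fixed $H$.*

*Proof.* The upper bounds follow from Lemma 6.1. For the lower bounds, take $b=\lfloor(H-1)/(8(k-1))\rfloor-1$ in Lemma 6.2, and apply Lemmas 2.1(b) and 5.3 to the deterministic set $\Gamma_k$. □

The criterion of Theorem 5.4 is easy to apply to small mechanisms.

**Corollary 6.4.** *With the identity included in each set, the gap is polynomially bounded for*

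*(a) any deterministic set of upper triangular matrices, and*

*(b) the 0–1 matrices that set, reset and toggle one bit.*

*It is exponential for*

*(c) the toggle together with $\mathrm{diag}(1,2)$, and*

*(d) the 0–1 matrices that increment and decrement a counter on $\{1,2,3\}$, saturating at both ends.*

*Proof.* In (a), the components are singletons, so (T2) holds. If $xyx\equiv x$, then $qx\le qxy\le qxyx=qx$ whenever $qx$ is defined. So $qxy=qx$ and $qxx=qx$, which gives (T1).

In (b), every word is a permutation or a constant map, and the all-ones vector is a common eigenvector.

In (c), there is one component, and $\mathrm{diag}(1,2)$ has no strictly positive eigenvector.

In (d), let $x$ be the increment and $y$ the decrement. Then $xyx\equiv x$, but $Qx=\{2,3\}$ and $Qxx=\{3\}$. □

## 7. DISCUSSION AND OPEN QUESTIONS

The amount of hidden information says little about the value of remembering it. One bit can be worth an exponential factor, while any fixed number of values that are only permuted is worth a polynomial factor. For deterministic hidden dynamics and nonnegative rewards, the agreement between time-dependent and history-dependent policies found by Mundhenk et al. extends to agreement within a polynomial in the horizon exactly when the dynamics are tame.

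Three questions remain open.

1. We have not classified sets $\Gamma$ that are neither deterministic nor balanced. Can such a set have a gap strictly between polynomial and exponential?
2. Lemma 5.2 uses very long numbers. When (T2) holds and (T1) fails, how large can the gap be if probabilities have only polynomially many bits in $H$?
3. What is the exact exponent for a given tame set, and can it be read from its monoid?
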